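# Limits to the Learning Curves of Soft Margin Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the learning curve of a Soft Margin Classifier (SMC) can be improved by changing its error term. We consider a noiseless linear rule with gaussian patterns in the thermodynamic limit, quadratic regularization, and an error term given by any finite, convex, non-increasing potential.

Suppose the potential has curvature at most $\kappa$, and may be tuned to the training set size $\alpha$. For $1/\alpha\ll\kappa\ll\alpha^2$, we prove that the generalization error $\epsilon_g$ and the fraction $n$ of support vectors satisfy
$$\kappa^2\alpha^5\epsilon_g^6\,n^3\ge \frac{2}{3\pi^5}-o(1).$$
The SMC with quadratic slacks attains this bound. Its $\alpha^{-2/3}$ law is therefore optimal, prefactor included, for its curvature and its number of support vectors. If $n$ is unrestricted and $1/\alpha\ll\kappa\ll\sqrt\alpha$, the optimal error is $0.380\ldots\,\kappa^{-1/3}\alpha^{-5/6}$.

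For potentials independent of $\alpha$, the supremum of the decay exponents is $3/4$ if the potential is bounded from below. It is $\max(5/6,\,1-1/(2k))$ if the cost of an error grows at most like the $k$-th power of its size. No such fixed potential, whatever its growth, gives the law $1/\alpha$.

## I. Introduction

A classifier trained with $M$ examples in $N$ dimensions is judged by its generalization error $\epsilon_g$. Training cannot use this quantity, so it minimizes a cost function instead. The choice of cost determines how fast $\epsilon_g$ decreases with $\alpha=M/N$. It also determines how well conditioned the minimization is, and how many examples enter the solution.

The Soft Margin Classifier of Cortes and Vapnik [1] is a standard compromise. Once the slack variables are eliminated, its weights minimize
$$E({\bf w})=\frac12\,{\bf w}\cdot{\bf w}+\sum_{\mu=1}^M V(h_\mu),\qquad h_\mu=\tau_\mu\,{\bf w}\cdot{\bf x}_\mu ,\tag{1}$$
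where ${\bf x}_\mu$ is a pattern, $\tau_\mu=\pm1$ is its class, and
$$V(h)=C\,(1-h)_+^k .\tag{2}$$

Risau-Gusman and Gordon [2,3] analyzed this machine with the replica method. For a linearly separable rule and $k=1,2$ they found $\epsilon_g\propto C^{-1/6}\alpha^{-2/3}$. The exponent is anomalous, since the bayesian classifier has $\epsilon_g\simeq0.442/\alpha$ [4]. They also found that the law $1/\alpha$ returns when $C$ is tuned to $\alpha$ without restriction.

The unrestricted optimization of the cost has been studied thoroughly. Potentials reaching the bayesian curve were obtained variationally in [5,6]. Aubin et al. [7] proved the replica equations for convex losses, and designed a non-convex cost with bayesian performance. Taheri et al. [8] derived lower bounds, based on Fisher information, that hold over convex losses and all regularization strengths. These bounds cover the tuned SMC, so they cannot exceed order $1/\alpha$ and cannot explain the exponent $2/3$.

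Restricted costs have been considered in other settings. Smoothness weakens the bounds that convert surrogate risk into classification error [9], and sparseness conflicts with the estimation of class probabilities [10]. Costs that keep rewarding well classified patterns appear in distance weighted discrimination [11], the leaky hockey stick loss [12] and the large margin distribution machine [13]. Anomalous exponents due to a thin layer of patterns near the boundary have recently been derived for on-line learning [14]. To our knowledge, the best learning curve under a constraint on curvature, on sparseness or on tuning has not been determined.

In this paper we determine it for the linear rule with gaussian patterns. We find that the exponent $2/3$ is the price of having few support vectors. At the same curvature it can be raised to $5/6$, and no further, by giving up sparseness.

Section II presents the model and its saddle point equations. Section III gives the best learning curves of potentials that do not depend on $\alpha$. In Section IV the potential is optimized at each $\alpha$, under constraints on its curvature and on the number of support vectors. Sections V and VI discuss the results. The proofs are in the Appendix.

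## II. Statistical mechanics approach

The patterns are independent centered gaussian vectors with covariance $I/N$. Their classes are $\tau={\rm sign}({\bf w}_0\cdot{\bf x})$, with $\|{\bf w}_0\|^2=N$. The student has no threshold and minimizes (1).

Throughout, a **potential** is a convex non-increasing function $V:\mathbb R\to\mathbb R$ whose **force** $\psi=-V'$ (right derivative) satisfies $\psi(0)>0$. The last condition only excludes the trivial case in which the minimizer is ${\bf w}=0$. The constant $C$ is included in $V$.

The order parameters are
$$m=\frac{{\bf w}\cdot{\bf w}_0}{N},\qquad Q=\frac{{\bf w}\cdot{\bf w}}N=m^2+\sigma^2,\qquad \theta=\frac\sigma m ,$$
with $\sigma\ge0$. For $m>0$ the generalization error is $\epsilon_g=\pi^{-1}\arctan\theta$.

Let $G$ be a standard gaussian variable, and let $S$ be the absolute value of an independent one. The density of $S$ is $c\,e^{-s^2/2}$, where $c=\sqrt{2/\pi}=\langle S\rangle$. Brackets denote averages, and $\langle Y;\Omega\rangle=\langle Y{\bf 1}_\Omega\rangle$. For $x>0$ put
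$$U=mS+\sigma G,\qquad p(u)=\arg\min_h\Big[V(h)+\frac{(h-u)^2}{2x}\Big],\qquad F(u)=\frac{p(u)-u}{x}.$$
By convexity, $p$ is non-decreasing, $F\ge0$ is non-increasing, and both $p$ and $xF$ are 1-Lipschitz.

**Proposition.** *For every potential and every $\alpha>0$, the equations*
$$m=\alpha\langle SF(U)\rangle,\qquad \sigma(1-x)=-\alpha x\langle GF(U)\rangle,\qquad \sigma^2=\alpha x^2\langle F(U)^2\rangle\tag{3}$$
*have a solution with $\sigma,x>0$. Any such solution has $m>0$. As $N\to\infty$ with $M/N\to\alpha$, the order parameters converge in probability to $(m,\sigma)$, and the empirical distribution of the $h_\mu$ converges in probability to the law of $p(U)$.*

These equations are known [2,7,8]. We include a proof because our potentials may be unbounded from below and may grow arbitrarily fast. From now on the limit $N\to\infty$ is taken first.

Introduce
$$A=\langle F(\sigma G)\rangle,\qquad B=\langle F(U)^2\rangle,\qquad D=\langle SF(U)\rangle .$$
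Integration by parts gives $\langle GF(U)\rangle=\sigma\langle F'(U)\rangle$ and $D=cA+m\langle F'(U)\rangle$. For $m,\sigma,x>0$, the system (3) is therefore equivalent to
$$m=\alpha D,\qquad m=c\,\alpha xA,\qquad c^2\alpha\,\theta^2=\frac{B}{A^2}.\tag{4}$$

Here $D$ is the force that sustains the weights against the regularization, and $B$ is the noise due to the training patterns. The quantity $A$ is the force exerted by patterns on the teacher's boundary, which opposes a misalignment.

## III. Learning curves

In this section $V$ does not depend on $\alpha$. We write $f\lesssim g$ if $f\le Kg$ for large $\alpha$, with $K$ depending only on $V$. We write $f\asymp g$ if both $f\lesssim g$ and $g\lesssim f$. The letter $\omega$ denotes a non-decreasing function from $[1,\infty)$ to itself.

### A. Potentials bounded from below

This class contains all the usual error terms. A slowly decaying force improves on the exponent $2/3$, but only up to a point.

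**Theorem 1.**

*(i) If $\int_0^\infty h\,\psi(h)\,dh<\infty$, then $\epsilon_g\gtrsim\alpha^{-2/3}$. The SMC (2) has $\epsilon_g\asymp\alpha^{-2/3}$ for every $k\ge1$.*

*(ii) If $V$ is bounded from below, then $\alpha^{3/4}\epsilon_g\to\infty$ and*
$$\int_1^\infty\frac{d\alpha}{(\alpha\,\epsilon_g)^4}<\infty .\tag{5}$$

*(iii) A potential bounded from below with $\epsilon_g\lesssim\omega(\alpha)\,\alpha^{-3/4}$ exists if and only if $\int_1^\infty d\alpha/(\alpha\,\omega^4)<\infty$.*

For example, $\epsilon_g\lesssim\alpha^{-3/4}(\ln\alpha)^a$ is possible exactly when $a>1/4$.

### B. Potentials with a slack exponent

We now allow $V(h)\to-\infty$ as $h\to+\infty$. The cost (1) still has a unique minimum. We keep the condition, satisfied by (2), that
$$V(h)=O(|h|^k)\qquad(h\to-\infty).\tag{6}$$

**Theorem 2.**

*(i) Let $1\le k<3$. Every potential satisfying (6) has $\epsilon_g\gtrsim\alpha^{-5/6}$ and*
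$$\int_1^\infty\frac{d\alpha}{(\alpha\,\epsilon_g)^6}<\infty .\tag{7}$$
*One with $\epsilon_g\lesssim\omega(\alpha)\,\alpha^{-5/6}$ exists if and only if $\int_1^\infty d\alpha/(\alpha\,\omega^6)<\infty$.*

*(ii) Let $k\ge3$. Every potential satisfying (6) has $\epsilon_g\gtrsim\alpha^{-1+1/(2k)}$. This order is attained by $V(h)=(1-h)_+^k-h$.*

The best exponent thus has a transition at $k=3$. Below it, $k$ plays no role, and the potentials in our construction behave roughly like $-\sqrt h$ for large $h$. Above it, a linear (Hebbian) reward is optimal.

### C. Arbitrary potentials

**Theorem 3.** *Every potential has $\alpha\,\epsilon_g\to\infty$. For every $\omega\to\infty$ there is a potential with $\epsilon_g\le\omega(\alpha)/\alpha$ for all large $\alpha$.*

A fixed finite potential can therefore come arbitrarily close to the hard margin law $1/\alpha$, but cannot reach it.

## IV. Optimization of the potential

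We now let $V$ depend on $\alpha$. We say that $V$ has **curvature at most $\kappa$** if $\psi$ is $\kappa$-Lipschitz. The SMC with $k=2$ has curvature $2C$.

The curvature extends the hyperparameter $C$ to general potentials in a way that does not depend on the units of ${\bf w}$. Indeed, replacing $V(h)$ by $V(\lambda h)/\lambda^2$ merely divides ${\bf w}$ by $\lambda$, and leaves $\kappa$ unchanged. The curvature also controls the condition number of (1), which for large $N$ is at most $1+\kappa(1+\sqrt\alpha)^2+o(1)$.

For such potentials ${\bf w}=\sum_\mu\psi(h_\mu)\tau_\mu{\bf x}_\mu$, and the support vectors are the patterns with $\psi(h_\mu)>0$. Let $b=\sup\{h:\psi(h)>0\}\in(0,\infty]$. Since $F=\psi\circ p$, we have $p(u)<b$ for $u<b$ and $p(u)=u$ for $u\ge b$. By the Proposition, the fraction of support vectors converges to
$$n=P(U<b).$$

The first result determines the attainable values of $(\kappa,n,\epsilon_g)$ up to absolute constants. Put
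$$n_{\min}=\frac1\alpha+\frac1{(\alpha\kappa)^{1/3}},\qquad \epsilon_{\min}(n)=\frac1\alpha+\frac1{\kappa^{1/3}\alpha^{5/6}\,n^{1/2}} .\tag{8}$$

**Theorem 4.** *There is an absolute constant $K$ such that the following holds for all $\alpha\ge1$ and $\kappa\ge1/\alpha$.*

*(i) Every potential of curvature at most $\kappa$ has $n\ge n_{\min}/K$ and $\epsilon_g\ge\epsilon_{\min}(n)/K$.*

*(ii) If $Kn_{\min}\le n_0\le1$, some potential of curvature at most $\kappa$ has $n\le n_0$ and $\epsilon_g\le K\epsilon_{\min}(n_0)$.*

The second result gives exact constants. Define $q(n)=1-e^{-s^2/2}$, where $P(S<s)=n$. In particular $q(1)=1$. We write $f\sim g$ for $f/g\to1$.

**Theorem 5.** *Let $\alpha\to\infty$, with $\kappa=\kappa(\alpha)$ such that $\alpha\kappa\to\infty$.*

*(i) Suppose $\kappa/\alpha^2\to0$. Every family of potentials of curvature at most $\kappa$ satisfies*
$$\liminf\ \kappa^2\alpha^5\,\epsilon_g^6\,n^3\ \ge\ \frac{2}{3\pi^5}.\tag{9}$$
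*The SMC with $k=2$ and $C=\kappa/2$ attains equality, with*
$$\epsilon_g\sim(6\pi^2)^{-1/3}\,C^{-1/6}\alpha^{-2/3},\qquad n\sim\Big(\frac{6}{\pi C\alpha}\Big)^{1/3}.\tag{10}$$

*(ii) Suppose $\kappa/\sqrt\alpha\to0$, and fix $n_0\in(0,1]$. Over all potentials of curvature at most $\kappa$ with $n\le n_0$,*
$$\inf\epsilon_g\sim\Big(\frac{3\,n_0}{32\pi^3q(n_0)^2}\Big)^{1/6}\kappa^{-1/3}\alpha^{-5/6}.\tag{11}$$
*For $n_0=1$ the prefactor is $0.380\ldots$, and (11) is attained by $V(h)=C(1-h)_+^2-\eta h$ for suitable $C\le\kappa/2$ and $\eta>0$ depending on $\alpha$.*

## V. Discussion

Equations (4) explain the improvement. In the SMC, only the few patterns inside the soft margin sustain the weights. The norm therefore grows slowly, and the margin stays wide. A weak force acting on all the patterns adds much to $D$ and little to $B$. The weights grow, and the margin concentrates on the most informative patterns. The exponent $5/6$ is reached when the noise from the distant patterns becomes comparable to the noise from the margin.

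Inequality (9) shows that this gain must be paid for. In its range of validity, a potential that asymptotically beats the quadratic SMC by any constant factor needs a larger curvature or more support vectors. The proof reduces to a sharp inequality for monotone Lipschitz functions, Lemma 3 below. The triangular force $(1-h)_+$ of the SMC is an extremal function of that inequality.

Theorem 4 also gives the price of the law $1/\alpha$, which requires $\kappa^2n^3$ to be at least of order $\alpha$. With $O(N)$ support vectors, that is $n=O(1/\alpha)$, the curvature must be at least of order $\alpha^2$. By (10), the quadratic SMC needs this order too. If all the patterns may be support vectors, a curvature of order $\sqrt\alpha$ is necessary and sufficient. The bound on the condition number then falls from order $\alpha^3$ to order $\alpha^{3/2}$. These are properties of the cost function, and we do not claim lower bounds on running time.

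Exponents $k>2$ were proposed for study in [2], in connection with unrealizable rules. For the linear rule at fixed $C$, Theorem 1 shows that they do not change the exponent of the SMC. By Theorem 2, they improve the best exponent only beyond $k=3$, and only with a potential unbounded from below.

## VI. Conclusion

For a linear rule and gaussian patterns, we have found the best learning curves of convex non-increasing potentials under constraints on tuning, curvature and sparseness. The $2/3$ law of the quadratic SMC cannot be improved at equal curvature and sparseness. Without sparseness it improves to exactly $5/6$.

All the results concern the limit $N\to\infty$, and potentials chosen independently of the particular training set. Two questions remain open: the exact constants in the crossover to the law $1/\alpha$, and the form of the trade-off under weak label noise.

## Appendix

### A. Proof of the Proposition

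*Existence.* Following the approach of [17,18], consider the convex problem
$$\text{minimize }\ \mathcal E=\tfrac12(m^2+\sigma^2)+\alpha\langle V(h)\rangle\quad\text{subject to}\quad\sqrt\alpha\,\|h-mS-\sigma G\|\le\sigma .\tag{A1}$$
Here $h$ ranges over square integrable functions of $(S,G)$, and $\|\cdot\|$ is the $L^2$ norm. Since $V(h)\ge V(0)-\psi(0)h$, the objective is lower semicontinuous and coercive on the feasible set. A minimizer therefore exists.

Choose $T$ so large that $\zeta=G{\bf 1}_{|G|<T}+1/(2\sqrt\alpha)$ satisfies $\sqrt\alpha\,\|\zeta-G\|<1$. Then $(m,\sigma,h)=(0,1,\zeta)$ is strictly feasible and has finite objective.

Suppose the minimizer had $\sigma=0$. Then $h=mS$, and $m>0$ because $\psi(0)>0$. Along the feasible path $(m,t,mS+t\zeta)$, the derivative of $\mathcal E$ at $t=0^+$ is $-\frac12\sqrt\alpha\,\langle\psi(mS)\rangle<0$. This is a contradiction, so $\sigma>0$.

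Strict feasibility provides a Lagrange multiplier $\beta\ge0$. The value $\beta=0$ would force $\sigma=0$. Hence $\beta>0$ and the constraint is active. Set $x=\sigma/\beta$.

We bound the norm in the Lagrangian by $\|z\|\le(\|z\|^2/\rho+\rho)/2$, where $\rho$ is its value at the optimum. This shows that the optimum also minimizes
$$\mathcal E+\frac{\alpha}{2x}\|h-mS-\sigma G\|^2-\beta\sigma$$
at fixed $x$ and $\beta$. Minimizing over $h$ gives $h=p(U)$. The derivatives in $m$ and $\sigma$, together with the active constraint, give (3).

In any solution with $\sigma,x>0$, the third equation shows that $F(U)$ is not identically zero. The first then gives $m>0$.

*Convergence.* We use the convex gaussian min-max theorem [15], in the form with additional variables given in [16]. Let the matrix $X$ and the vectors $\xi,\xi'$ have independent standard gaussian entries. For compact sets $\mathcal A,\mathcal B$ and continuous $\varphi$, let
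$$\Psi=\min_{(v,a)\in\mathcal A}\ \max_{u\in\mathcal B}\ [\,u\cdot Xv+\varphi(v,a,u)\,].$$
Let $\Psi'$ be the same expression with $u\cdot Xv$ replaced by $\|v\|\,\xi\cdot u+\|u\|\,\xi'\cdot v$. The theorem states that $P(\Psi<t)\le2P(\Psi'\le t)$. If the sets are convex and $\varphi$ is convex-concave, then also $P(\Psi>t)\le2P(\Psi'\ge t)$.

Take ${\bf w}_0$ along the first axis, and write ${\bf w}=\sqrt N(m,v)$, so that $\sigma=\|v\|$. The vector of fields is ${\bf h}=m{\bf S}+Xv$, with $X$ independent of ${\bf S}=(S_\mu)$. We impose this relation with a multiplier $u$, and apply the theorem conditionally on ${\bf S}$, with $a=(m,{\bf h})$. Compactness is removed at fixed $N$ by monotone limits, letting first the radius of $\mathcal B$ and then that of $\mathcal A$ diverge.

The auxiliary problem is to minimize $\frac12(m^2+\sigma^2)+N^{-1}\sum_\mu V(h_\mu)$ subject to
$$\|{\bf z}\|\le\sigma\|\xi'\|,\qquad {\bf z}={\bf h}-m{\bf S}-\sigma\xi .$$

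Let $(m_*,\sigma_*,x)$ solve (3), and let $\mathcal E_*$ be the objective of (A1) at $(m_*,\sigma_*,p(U))$. Mix this point with a small amount of $(0,1,\zeta)$, and evaluate the result at $(S_\mu,\xi_\mu)$. The law of large numbers shows that the auxiliary minimum is at most $\mathcal E_*+o(1)$ in probability.

For a lower bound, put $U_\mu=m_*S_\mu+\sigma_*\xi_\mu$, $F_\mu=F(U_\mu)$ and $\beta=\sigma_*/x$. Convexity gives
$$V(h_\mu)\ge V(p(U_\mu))-F_\mu\,(h_\mu-p(U_\mu)).$$
By (3), we have ${\bf F}\cdot{\bf S}/N\to m_*$, ${\bf F}\cdot\xi/N\to\sigma_*-\beta$ and $\|{\bf F}\|^2/N\to\beta^2$. Summing over $\mu$, the objective at every feasible point is at least
$$\mathcal E_*+\frac{(m-m_*)^2+(\sigma-\sigma_*)^2}2+\frac{\sigma\|\xi'\|\,\|{\bf F}\|-{\bf F}\cdot{\bf z}}N-o(1)\,(1+|m|+\sigma).$$

Both fractions are non-negative, so both are small at a nearly optimal point. Then $\|{\bf z}-x{\bf F}\|^2/N$ is small, and so is $N^{-1}\sum_\mu(h_\mu-p(U_\mu))^2$.

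Consider the closed set on which $(m,\sigma)$, or the empirical distribution of ${\bf h}$ in Wasserstein distance, is at least $\delta$ away from its claimed limit. With probability tending to one, the auxiliary minimum over this set exceeds $\mathcal E_*$ by a positive constant. The two comparison inequalities then exclude the true minimizer from the set. ∎

### B. General bounds

Let $\alpha\ge1$. Since $-F(u)$ is a subgradient of $V$ at $p(u)\ge u$,
$$\psi(p(u))\le F(u)\le\psi(u).\tag{A2}$$

With $h=p(U)$, equations (3) give $Q=\alpha\langle hF(U)\rangle$ and $\|h\|\le2\sqrt Q$. Moreover $hF(U)\le\psi(0)h_+$ and $hF(U)\le V(0)-V(h)$. Hence
$$\sqrt Q\le2\alpha\,\psi(0),\qquad Q\le\alpha\,(V(0)-\inf V).\tag{A3}$$

A shift of $G$ gives $A=\langle F(\sigma G+\sigma)\,e^{-G-1/2}\rangle$, so $A^2\le e\,\langle F(\sigma G+\sigma)^2\rangle$. By monotonicity, $B\ge P(S\le\theta)\langle F(\sigma G+\sigma)^2\rangle$. For $\theta\le1$, equation (4) now yields $c^2\alpha\theta^2\ge c\,\theta e^{-3/2}$. In all cases, therefore,
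$$\alpha\theta\ge1/4 .\tag{A4}$$

By (4) we also have
$$xA=\frac{\sigma}{c\,\alpha\theta}.\tag{A5}$$

For $s>0$ define $\Gamma(s)=\langle S\psi(sS)\rangle$ and $\Phi(s)=\langle\psi(sS)^2\rangle$. Both are positive, smooth and non-increasing. On the other hand,
$$s^2\Gamma(s)=c\int_0^\infty h\,\psi(h)\,e^{-h^2/2s^2}dh,\qquad s\,\Phi(s)=c\int_0^\infty\psi(h)^2e^{-h^2/2s^2}dh\tag{A6}$$
are non-decreasing. Let $\bar m(\alpha)$ be the solution of $\bar m=\alpha\Gamma(\bar m)$. It increases with $\alpha$. From (A6), $\bar m\gtrsim\alpha^{1/3}$ and $\Phi(s)\gtrsim1/(1+s)$.

**Lemma 1.** *Fix $V$. Put $J=\langle(1+G^2)F(\sigma G)\rangle$ and $T=2\sqrt{\ln(2+\alpha\theta)}$. Then:*

*(a) $\Phi(m)\lesssim\alpha\theta^2(1+A^2)$;*

*(b) $J\lesssim\psi(-\sigma T)$;*

*(c) if $\sigma\le1$ and $J\lesssim1$, then $\alpha\theta^2\gtrsim\Phi(\bar m)$.*

*Proof.* (a) We have $F(0)\le2A$. So (A4) and (A5) give $xF(u)\le11\sigma$ for $u\ge0$. On the event $\{S\ge12\theta,\ -12\le G\le-11\}$ we have $U\ge0$ and $p(U)\le mS$, hence $F(U)\ge\psi(mS)$. Thus $\Phi(m)\lesssim\theta\,\psi(0)^2+B$. Now use (4) and (A4).

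(b) Since $F$ is $1/x$-Lipschitz, (A2) and (A5) give
$$F(\sigma G)\le\psi(-\sigma T)+c\,\alpha\theta A\,(-G-T)_+ .$$
As $\langle(G-T)_+\rangle\le\frac c2e^{-T^2/2}$, averaging gives $A\le2\psi(-\sigma T)$. As $\langle G^2(G-T)_+\rangle\lesssim e^{-T^2/4}\le1/(\alpha\theta)$, averaging against $G^2$ gives the claim.

(c) If $S\ge-2\theta G$, then $F(U)\le\psi(mS/2)$. Otherwise we use $F(U)\le F(\sigma G)$. Hence
$$D\le\Gamma(m/2)+2c\,\theta^2J\le4\Gamma(m)+2c\,\theta^2J .$$
For $m\ge1$ we have $\theta^2\le m^{-2}\lesssim\Gamma(m)$. So $m=\alpha D\lesssim\alpha\Gamma(m)$, which implies $m\lesssim\bar m$. This also holds trivially for $m<1$. By (A6), $\Phi(m)\gtrsim\Phi(\bar m)$. Since $A\le J$, part (a) concludes the proof. ∎

### C. Proofs of Theorems 1–3

*Lower bound in Theorem 3.* Suppose that $\alpha\theta$ is bounded along a sequence $\alpha\to\infty$. Then $\sigma=m\theta\lesssim1$ by (A3), and $A\lesssim1$ by Lemma 1(b). The Cauchy–Schwarz inequality and (4) give, in general,
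$$m=\alpha D\le\alpha\sqrt B=c\,\alpha^{3/2}\theta A .\tag{A7}$$
So $m\lesssim\sqrt\alpha$, and $\Phi(m)\gtrsim\alpha^{-1/2}$. But Lemma 1(a) gives $\Phi(m)\lesssim1/\alpha$. This contradiction proves $\alpha\theta\to\infty$.

*Lower bounds in Theorem 1.* Let $V$ be bounded from below, as it is in case (i). We may assume $\theta\le1$.

If $\sigma T>1$, then (A3) gives $\theta>1/(mT)\gtrsim(\alpha\ln\alpha)^{-1/2}$. If $\sigma T\le1$, parts (b) and (c) of Lemma 1 apply. Since $\bar m\gtrsim\alpha^{1/3}$, both cases give
$$\epsilon_g^2\gtrsim\frac1{\alpha\bar m}.$$

If $\int_0^\infty h\psi\,dh<\infty$, then (A6) gives $\bar m\lesssim\alpha^{1/3}$. This proves the bound in (i).

In general, $(\alpha\epsilon_g)^{-4}\lesssim\bar m^2/\alpha^2$. Now $\bar m>s$ exactly when $1/\alpha<\Gamma(s)/s$. By Fubini's theorem,
$$\int_0^\infty\frac{\bar m^2}{\alpha^2}\,d\alpha=2\int_0^\infty\Gamma(s)\,ds=2\,(V(0)-\inf V)<\infty .$$
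This proves (5), and with it the necessity in (iii). Since $\bar m$ increases, $\bar m^2/\alpha$ is at most the tail of this integral beyond $\alpha$. It therefore tends to zero, which gives $\alpha^{3/4}\epsilon_g\to\infty$.

*Lower bounds in Theorem 2.* We may assume $k\ge2$, since (6) for a smaller exponent implies it for $k=2$. Convexity and (6) give $\psi(-t)\lesssim(1+t)^{k-1}$ for $t\ge0$. Hence $J\lesssim(1+\sigma)^{k-1}$.

If $\sigma\le1$, Lemma 1(c) applies. If $\sigma>1$, then (A7) gives $m\lesssim\alpha^{3/2}\theta\,(m\theta)^{k-1}$. Since $m\lesssim\alpha$, this implies $\theta^k\gtrsim\alpha^{1/2-k}$. Thus
$$\theta\gtrsim\min\Big\{\sqrt{\Phi(\bar m)/\alpha},\ \alpha^{-1+1/(2k)}\Big\}.\tag{A8}$$

We have both $\Phi(\bar m)\ge\Gamma(\bar m)^2=\bar m^2/\alpha^2$ and $\Phi(\bar m)\gtrsim1/\bar m$. Together they give $\Phi(\bar m)^3\gtrsim\alpha^{-2}$. The first term in (A8) is therefore $\gtrsim\alpha^{-5/6}$, and both pointwise bounds follow.

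To prove (7), note that the second term in (A8) contributes $\alpha^{-3/k}$ to the integrand. This is integrable for $k<3$.

For the first term, put $W(s)=s\Phi(s)$ and $\lambda(s)=\Gamma(s)/s$. From (A6),
$$W'(s)=\langle S^2\psi(sS)^2\rangle\ge\Gamma(s)^2,\qquad 0<-\lambda'(s)\le3\lambda(s)/s .$$
Change variable to $s=\bar m(\alpha)$, so that $\alpha=1/\lambda(s)$. With $s_0=\bar m(1)$,
$$\int_1^\infty\frac{d\alpha}{\alpha^3\Phi(\bar m)^3}=\int_{s_0}^\infty\frac{\lambda|\lambda'|s^3}{W^3}\,ds\le3\int_{s_0}^\infty\frac{\Gamma^2}{W^3}\,ds\le\frac3{2W(s_0)^2}.$$
This proves (7), and the necessity of the condition on $\omega$.

*Upper bounds in Theorems 1 and 2.* For any fixed potential we now know that $\alpha\theta\to\infty$. Also $F(-2\sigma)\le A/P(G\le-2)$. By (A5), for large $\alpha$,
$$p(u)\le u+\sigma\qquad\text{for all }u\ge-2\sigma .\tag{A9}$$
Hence $A\gtrsim F(-2\sigma)\ge\psi(-\sigma)$. Restricting to $-2\le G\le-1$ also gives $D\gtrsim\Gamma(m)$, and therefore $m\gtrsim\bar m$.

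Suppose that $\psi(-t)\asymp(1+t)^{k-1}$ for $t\ge0$. Splitting the average as in Lemma 1(c),
$$\alpha\theta^2(1+\sigma)^{2k-2}\lesssim B\lesssim\Phi(m)+\theta\,(1+\sigma)^{2k-2}.$$
The last term can be absorbed on the left, because $\alpha\theta\to\infty$. So
$$\alpha\theta^2(1+\sigma)^{2k-2}\lesssim\Phi(m).\tag{A10}$$
If moreover $\int_0^\infty\psi^2<\infty$, then (A6) gives $\theta^2\lesssim1/(\alpha\bar m)$. Note also that $\bar m\gtrsim\alpha\psi(\bar m)$. We apply these bounds to four potentials.

- For the SMC, $\bar m\gtrsim\alpha^{1/3}$ gives $\theta\lesssim\alpha^{-2/3}$.
- Take $\psi(h)=(1+h_+)^{-1}\omega(1+h_+)^{-4}$ almost everywhere. The condition in Theorem 1(iii) makes $V$ bounded from below. For large $\alpha$ we have $1+\bar m\le1+c\alpha\le\alpha$, so $\bar m^2\gtrsim\alpha/\omega(\alpha)^4$. Hence $\theta\lesssim\omega(\alpha)\,\alpha^{-3/4}$.
- Take $\psi(h)=(1+h_+)^{-1/2}\omega(1+h_+)^{-3}$ almost everywhere. Then (6) holds with $k=1$, and the condition in Theorem 2(i) gives $\int_0^\infty\psi^2<\infty$. In the same way $\bar m^{3/2}\gtrsim\alpha/\omega(\alpha)^3$. Hence $\theta\lesssim\omega(\alpha)\,\alpha^{-5/6}$.
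- For $V=(1-h)_+^k-h$ we have $m\gtrsim\alpha$ and $\Phi\lesssim1$. Then (A10) gives $\theta^k\alpha^{k-1}\lesssim\alpha^{-1/2}$, that is, $\theta\lesssim\alpha^{-1+1/(2k)}$.

*Upper bound in Theorem 3.* Since $\omega\to\infty$, there is a finite non-increasing force with $\psi=1$ on $[0,\infty)$ and $\psi(-\omega(\alpha))\ge\alpha^3$ for all $\alpha\ge1$. Then $F\ge1$, so $m\ge c\alpha$ and $\sigma\gtrsim1$.

The event $U\le-2\sigma$ has probability at least $P(S\le\theta)P(G\le-3)\gtrsim1/\alpha$. On this event, (A9) gives $h=p(U)\le-\sigma$ and $F(U)\ge\psi(-\sigma)$. Since $\langle hF(U)\rangle=Q/\alpha>0$,
$$\sigma\,\psi(-\sigma)/\alpha\lesssim\langle h_+F(U)\rangle\le\|h\|\lesssim\alpha .$$
So $\psi(-\sigma)\lesssim\alpha^2$, which forces $\sigma<\omega(\alpha)$ for large $\alpha$. Therefore $\epsilon_g\le\sigma/(\pi m)\le\omega(\alpha)/\alpha$. ∎

### D. Proof of Theorem 4

From here on, the constants in $\lesssim$ do not depend on $V$, $\alpha$ or $\kappa$. We rescale $V$ as in Section IV so that $m=1$. Then
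$$U=S+\theta G,\qquad D=1/\alpha,\qquad r:=B/A^2=c^2\alpha\theta^2 .$$
The function $F=\psi\circ p$ is $\kappa$-Lipschitz, and $F(u)\le\kappa(b-u)_+$.

*Part (i).* We have $n\ge P(U<0)=\epsilon_g$ and $n\ge P(S<b)/2$. Hence $n\gtrsim\min(b+\theta,1)$, and (A4) gives $n\ge\epsilon_g\gtrsim1/\alpha$.

If $b+\theta\le1$, then
$$1/\alpha=D\lesssim\kappa(b+\theta)^3\lesssim\kappa n^3,\qquad A\le\kappa .$$
Otherwise $n\gtrsim1$. In both cases $\alpha\kappa n^3\gtrsim1$, which completes the bound on $n$.

The event $U<b$ implies $S<b+\theta|G|$, so $\langle S^2;U<b\rangle\lesssim n^3$. The Cauchy–Schwarz inequality gives
$$D^2\lesssim n^3B.\tag{A11}$$

Let $g(s)=\langle F(s+\theta G)\rangle$. This function is non-increasing and $\kappa$-Lipschitz. It satisfies
$$g(0)=A,\qquad\langle Sg(S)\rangle=D,\qquad\langle g(S)^2\rangle\le B .$$
With $\ell=A/\kappa$ we have $g(s)\ge\kappa(\ell-s)_+$, so $r\gtrsim\min(\ell,1)$. If $\ell\le1$, it follows that
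$$r^3\gtrsim\ell^2r=\frac B{\kappa^2}\gtrsim\frac1{\alpha^2\kappa^2n^3}.\tag{A12}$$
If $\ell>1$, then $r\gtrsim1$ and $n\gtrsim1$. Since $\alpha\kappa\ge1$, the same bound on $r^3$ holds.

Thus $\theta^6\gtrsim1/(\kappa^2\alpha^5n^3)$. Since $\kappa^2\alpha^5n^3\gtrsim1$, this bound also holds for $\min(\theta,1)^6\asymp\epsilon_g^6$.

*Part (ii).* As in [5,6], we choose $F$ first and then reconstruct the potential. For a function $f$, let $A_f,B_f,D_f$ denote $A,B,D$ with $F$ replaced by $f$, at $m=1$ and $\sigma=\theta$.

**Lemma 2.** *Let $f\ge0$ be non-increasing and 1-Lipschitz. Suppose that $\theta>0$ satisfies $c^2\alpha\theta^2A_f^2=B_f$ and $c\alpha A_f>1$. Then there is a potential with $m=1$, $\sigma=\theta$ and $F=f/(\alpha D_f)$, whose curvature is at most*
$$\frac1{\alpha D_f}\Big(1-\frac1{c\,\alpha A_f}\Big)^{-1}.$$

*Proof.* Take this $F$, and $x=D_f/(cA_f)$. Then (4) holds, and hence so does (3). The map $p(u)=u+xF(u)$ has slope at least $1-1/(c\alpha A_f)>0$.

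Define $\psi=F\circ p^{-1}$. It is non-negative and non-increasing, with the stated Lipschitz constant. Since $p(u)-x\psi(p(u))=u$, the map $p$ is the one associated with $V=-\int\psi$. Finally, the identity $Q=\alpha\langle h\psi(h)\rangle>0$ forces $\psi(0)>0$. The Proposition now applies. ∎

We use the functions
$$f(u)=\min\{\max(\ell-u,\,t),\ (b-u)_+\},\qquad 0<t\le\ell\le b\le\infty ,\tag{A13}$$
where $\ell$, $t$ and $b$ are now free parameters. They satisfy
$$A_f\ge\ell,\qquad B_f\le\langle(\ell-U)_+^2\rangle+t^2P(U<b),\qquad D_f\ge t\,\langle S;U<b-t\rangle .\tag{A14}$$

With a large absolute constant $L$, choose
$$b=\frac{n_0}2,\qquad \ell=L\max\Big\{\frac1\alpha,\ \frac1{(\alpha\kappa)^{2/3}n_0}\Big\},\qquad t=\sqrt{\ell^3/b}.$$
If $K$ is large compared with $L$, then $\ell\le b/4$. For $\theta\le\ell$, (A14) gives
$$B_f\lesssim\ell^3,\qquad D_f\gtrsim tb^2\gtrsim\frac{L^{3/2}}{\alpha\kappa},$$
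with constants independent of $L$.

The continuous function $c^2\alpha\theta^2A_f^2-B_f$ is negative at $\theta=0$. For large $L$ it is positive at $\theta=\ell$. At a root in between, $\alpha\theta^2\lesssim\ell$, and so $\epsilon_g\lesssim\sqrt L\,\epsilon_{\min}(n_0)$.

Lemma 2 gives a potential of curvature $\lesssim\kappa L^{-3/2}$, which is at most $\kappa$ for large $L$. Its fraction of support vectors is $P(U<b)\le c(b+\theta)\le n_0$. ∎

### E. Proof of Theorem 5

**Lemma 3.** *Let $g\ge0$ be non-increasing and $\kappa$-Lipschitz on $[0,b]$, with $g(b)=0$. Then*
$$\kappa^2b^3\Big(\int_0^bg^2\,ds\Big)^3\ \ge\ \frac43\,g(0)^6\Big(\int_0^bs\,g\,ds\Big)^2 ,$$
*with equality for $g(s)=\kappa(b-s)$.*

*Proof.* By scaling, take $\kappa=b=1$. We may assume $\ell=g(0)\in(0,1]$. For $0<y<\ell$, the interval $\{g>y\}$ has length
$$s(y)=\ell-y+z(y),\qquad 0\le z(y)\le1-\ell .$$
Define $a\ge0$ by $\int_0^\ell2yz\,dy=a\ell^3/3$. Then
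$$\int_0^1g^2\,ds=\int_0^\ell2y\,s(y)\,dy=\frac{\ell^3(1+a)}3 .$$
Using $s(y)\le1-y$, we also get
$$\int_0^1sg\,ds=\int_0^\ell\frac{s(y)^2}2\,dy\le\frac{\ell^3(1-a)}6+\frac{1+\ell}2\int_0^\ell z\,dy .$$
The last integral obeys
$$\Big(\int_0^\ell z\,dy\Big)^2=\int_0^\ell2z(y)\Big(\int_0^yz\Big)dy\le(1-\ell)\,\frac{a\ell^3}3 .$$
Hence
$$6\int_0^1sg\,ds\le\ell^{3/2}\Big[\ell^{3/2}(1-a)+(1+\ell)\sqrt{3a(1-\ell)}\Big].$$

By the Cauchy–Schwarz inequality, the square of the bracket is at most
$$\Big[\ell^3+\tfrac35(1+\ell)^2(1-\ell)\Big]\,\big[(1-a)^2+5a\big].$$
The first factor is at most 1, because $3(1+\ell)^2\le5(1+\ell+\ell^2)$. The second is $1+3a+a^2\le(1+a)^3$. Therefore
$$36\Big(\int_0^1 sg\,ds\Big)^2\le\ell^3(1+a)^3=27\,\ell^{-6}\Big(\int_0^1 g^2\,ds\Big)^3 .$$
For $g=1-s$ we have $\ell=1$ and $a=0$, and every step is an equality. ∎

*Lower bounds.* Pass to a subsequence along which $\kappa^2\alpha^5\epsilon_g^6n^3$ is bounded and $n\to n_1\in[0,1]$. The constants below may depend on this bound. We use $g$ and $\ell=A/\kappa$ from the proof of Theorem 4(i).

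Since $\alpha\kappa n^3\gtrsim1$, we get $\epsilon_g\to0$. So $\epsilon_g\sim\theta/\pi$, and
$$\kappa^2\alpha^5\epsilon_g^6\sim\frac{\alpha^2\kappa^2r^3}{8\pi^3}.\tag{A15}$$
The same bound on $n$ gives
$$(\theta/n)^6\lesssim\kappa/\alpha^2\to0,\qquad r^3\lesssim1/(\alpha\kappa)\to0 .$$
Hence $\ell\to0$. By (A12), $B\lesssim\kappa^2r^3\lesssim D^2/n^3$.

Put $b'=b+\theta$ and $\tilde g(s)=\min\{g(s),\kappa(b'-s)_+\}$. Then $\tilde g=g$ on $[0,b]$. The Cauchy–Schwarz inequality gives
$$0\le D-\langle S\tilde g(S)\rangle\le\sqrt B\,\big\langle S^2;\,b<S<b+\theta|G|\big\rangle^{1/2}\lesssim\sqrt B\,n\sqrt\theta=o(D).$$
So $\tilde g$ is non-increasing and $\kappa$-Lipschitz, vanishes beyond $b'$, and satisfies
$$\tilde g(0)=A,\qquad\langle\tilde g(S)^2\rangle\le B,\qquad\langle S\tilde g(S)\rangle\sim\frac1\alpha,\qquad P(S<b')=n+O(\theta)\sim n .$$

*Case $n_1=0$.* Here $b'\sim n/c\to0$, and the density of $S$ on $[0,b']$ is $c(1+o(1))$. Lemma 3 applied to $\tilde g$ gives
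$$\liminf\ \alpha^2\kappa^2r^3n^3\ge\frac43c^4=\frac{16}{3\pi^2}.\tag{A16}$$

*Case $n_1>0$.* The region $S<\ell$ contributes at least $(1-o(1))\,c\kappa^2\ell^3/3$ to $\langle\tilde g(S)^2\rangle$. It contributes only $O(\sqrt B\,\ell^{3/2})=o(D)$ to $\langle S\tilde g(S)\rangle$.

On $\Omega=\{\ell\le S<b'\}$ the function $\tilde g$ is non-increasing in $S$. Chebyshev's association inequality, followed by Cauchy–Schwarz, gives
$$\langle S\tilde g;\Omega\rangle\le\langle S;\Omega\rangle\,\sqrt{\langle\tilde g^2;\Omega\rangle/P(\Omega)} .$$
Here $P(\Omega)\to n_1$ and $\langle S;\Omega\rangle\to c\,q(n_1)$. Adding the two regions and dividing by $A^2=\kappa^2\ell^2$,
$$r\ge(1-o(1))\Big[\frac{c\ell}3+\frac{n_1}{c^2q(n_1)^2\alpha^2\kappa^2\ell^2}\Big].$$
Minimizing over $\ell$ yields
$$\liminf\ \alpha^2\kappa^2r^3\ge\frac{3n_1}{4q(n_1)^2}.\tag{A17}$$

The numbers $q(n)$ and $n^2$ are the gaussian measures of a centered disc and of its circumscribed square. So $q(n)\le n^2$. Since $3/4>16/(3\pi^2)$, (A17) implies (A16) in this case too. With (A15), this proves (9).

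For the lower bound in (11), we may suppose that $\kappa^2\alpha^5\epsilon_g^6$ is bounded. Theorem 4 then gives $0<n_1\le n_0$. The ratio $q(n)/n=\langle S\,|\,S<s\rangle/c$ increases with $n$, so $n/q(n)^2$ decreases. Hence (A15) and (A17) give the bound.

*The quadratic SMC.* After rescaling, $F(u)=\kappa'(b-u)_+$, where $\kappa'=\kappa(1-x\kappa')\le\kappa$. With $\rho=b+\theta$,
$$A\asymp\kappa'\rho,\qquad B\lesssim\kappa'^2\rho^3,\qquad D\asymp\kappa'\rho\,\min(\rho,1)^2 .$$
Since $D=1/\alpha$, we get $\alpha\rho\gtrsim(\alpha^2/\kappa)^{1/3}\to\infty$.

Now $\alpha\theta^2\lesssim\rho$ implies $\theta=o(b)$. Also $x\kappa'=\kappa'/(c\alpha A)\to0$, so $\kappa'\sim\kappa$. The estimate of $D$ and $\alpha\kappa\to\infty$ then give $b\to0$. Consequently
$$A\sim\kappa b,\qquad B\sim\frac{c\kappa^2b^3}3,\qquad\frac1\alpha=D\sim\frac{c\kappa b^3}6,\qquad n\sim cb .$$
Substituting in (4) gives (10), and hence equality in (9).

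*Attaining (11).* Fix $\delta>0$. If $n_0<1$, fix $0<n_1<n_0$, and otherwise take $n_1=1$. In (A13) choose
$$P(S<b)=n_1,\qquad t=\frac{1+\delta}{c\,q(n_1)\,\alpha\kappa},\qquad\ell=\Big(\frac{6n_1t^2}c\Big)^{1/3}.$$
Then $t\ll\ell\ll1$. Moreover $\alpha\ell\to\infty$, because $\kappa\ll\sqrt\alpha$.

Let $\theta_1^2=(1+\delta)\ell/(2c\alpha)$, so that $\theta_1=o(\ell)$. Uniformly for $\theta\le\theta_1$, (A14) gives
$$A_f\ge\ell,\qquad B_f\le(1+o(1))\frac{c\ell^3}2,\qquad D_f\ge\frac{1+\delta-o(1)}{\alpha\kappa}.$$
For large $\alpha$, the equation of Lemma 2 therefore has a root $\theta\le\theta_1$. The resulting potential has curvature at most $\kappa$, has $n\le n_0$, and satisfies
$$\alpha^2\kappa^2r^3\le(1+\delta)^5\,\frac{3n_1}{4q(n_1)^2}.$$
Letting $\delta\to0$ and $n_1\to n_0$, and using (A15), proves (11).

If $n_0=1$, then $b=\infty$ and $f=t+(\ell-t-u)_+$. The force is linear to the left of one positive point and constant to its right. After rescaling, $V=C(1-h)_+^2-\eta h$. ∎
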